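# An exponential separation between multiobjective descent and scalarization under the Polyak–Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods for multiobjective optimization were designed as an alternative to scalarization. However, their rates for non-convex, convex, and strongly convex problems have the same order as those of the gradient method applied to one weighted sum. Tanabe et al. (Optim Lett 17:333–350, 2023) also proved a linear rate under a multiobjective Polyak–Łojasiewicz (PL) inequality. Here, we show that scalarization cannot reproduce this rate. Suppose that a method chooses $r$ scalarizations adaptively, applies an arbitrary deterministic first-order solver to each, and evaluates $T$ gradients in total. If there are more than $r$ objectives, its optimal rate is exactly $\Theta(1/T^r)$. The result covers weighted sums, Chebyshev, log-sum-exp, and power scalarizations, uniformly in their weights and reference points. With only two objectives, no fixed number of weighted sums gives a linear rate. For two convex objectives and a fixed weighted sum, the optimal rate is $\Theta(1/T^2)$, even for randomized solvers with bounded iterates.

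## 1 Introduction

We study the smooth multiobjective problem
$$\min_{x\in\mathbf R^n}\ F(x):=(f_1(x),\dots,f_m(x))^\top, \tag{1}$$
where $m\ge2$ and every $\nabla f_i$ is $L$-Lipschitz continuous.

There are two main approaches to (1). *Scalarization* [11] selects a function $\sigma\colon\mathbf R^m\to\mathbf R$ and passes $\sigma\circ F$ to a single-objective solver. *Descent methods* [3, 14] combine the $m$ gradients at each iteration into a direction that decreases every objective. Whether this extra work pays off is disputed. Experiments in multi-task learning found weighted sums to be competitive [10, 17]. The usual theoretical objection is that weighted sums can miss parts of the Pareto front [6, 11]. This objection concerns which solutions are found, not how fast, and it does not apply to the Chebyshev scalarization.

Convergence rates of descent methods were obtained by Fliege, Vaz, and Vicente [4] and by Tanabe, Fukuda, and Yamashita [15]. The latter work measures the error with merit functions, such as $u_0$ defined below, so that different methods can be compared. Three of its four cases give no advantage in order over scalarization. Indeed, a weighted sum inherits smoothness, convexity, and strong convexity, so the scalar rates apply to it whenever it has a minimizer.

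The fourth case is a multiobjective version of the PL inequality [8], with a constant $\tau>0$. It restricts the objectives only jointly, and a scalarization need not inherit it. Known lower bounds do not settle what happens in this case. They concern scalar PL functions [18], or they embed a hard scalar problem into (1), which makes it hard for descent methods as well [13].

In this paper, we prove that the multiobjective PL inequality separates the two approaches exponentially. To our knowledge, this is the first oracle complexity separation between them. Let $\kappa:=L/\tau$, and let $\Delta$ bound the initial optimality gap of every objective. The table gives the worst-case value of $u_0$ after $T\ge m\kappa$ gradient evaluations. Here $\kappa$ exceeds an absolute constant, and the hidden constants do not depend on $T$, $\kappa$, or $\Delta$.

| Method | Objectives | Error | Source |
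|---|---|---|---|
| Multiobjective descent | any $m$ | $\Delta e^{-\Omega(T/(m\kappa))}$ | [15] |
| $r$ adaptive scalarizations | $m>r$ | $\Theta(\Delta(\kappa/T)^r)$ | Theorems 5.1, 5.2 |
| $r$ adaptive weighted sums, any $r$ | $m=2$ | $\Omega(\Delta(\kappa/T)^{3^{r-1}})$ | Theorem 5.3 |
| One fixed weighted sum | $m=2$, convex | $\Theta(\Delta\kappa/T^2)$ | Theorem 5.4 |

Thus, accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ evaluations with descent, and a power of $1/\varepsilon$ with scalarization.

Our proofs use resisting oracles [12], chain functions adapted from [1, 2], and random rotations as in [1, 16]. The new step is to use a chain as a trade-off between objectives. This trade-off hides the Pareto set from the scalarized gradient while preserving the PL inequality. We then nest the construction across scales.

Section 2 recalls the merit function and the linear rate of descent. Section 3 defines scalarization methods, and Section 4 constructs the hard problems. We prove the rates in Section 5 and conclude in Section 6.

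## 2 Preliminaries

### 2.1 Notations

We write $[m]:=\{1,\dots,m\}$, and $\Sigma_m$ for the unit simplex. The unit vectors of $\mathbf R^m$ are $e_i$. For $I\subseteq[m]$, we set $\mathbf 1_I:=\sum_{i\in I}e_i$ and $y_I:=(y_i)_{i\in I}$, and $\mathbf 1$ denotes a vector of ones. We put $f_\lambda:=\lambda^\top F$, and $JF$ is the Jacobian of $F$.

The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm. Cubes are closed and parallel to the axes. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 2.2 Pareto optimality and the multiobjective PL inequality

A point $x$ is *weakly Pareto optimal* if no point is strictly better in all objectives. It is *Pareto optimal* if no objective can be improved without worsening another. Define
$$u_0(x):=\sup_{x'\in\mathbf R^n}\min_{i\in[m]}\{f_i(x)-f_i(x')\},\qquad s(x):=\min_{\lambda\in\Sigma_m}\|\nabla f_\lambda(x)\|.$$
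The merit function $u_0$ is nonnegative and vanishes exactly at the weakly Pareto optimal points. Since a minimum is at most an average,
$$u_0(x)\le f_\lambda(x)-\inf f_\lambda\quad\text{for all }\lambda\in\Sigma_m. \tag{2}$$

For smooth problems, the second merit function of [15] is $w_L=s^2/(2L)$. Hence, the multiobjective PL inequality of [15] reads
$$\tfrac12 s(x)^2\ge\tau u_0(x)\quad\text{for all }x\in\mathbf R^n. \tag{3}$$

All methods start at $x^0=0$. For $L\ge\tau>0$ and $\Delta>0$, let $\mathcal P(L,\tau,\Delta)$ be the class of problems (1) that satisfy (3) and $f_i(0)-\inf f_i\le\Delta$ for all $i$. By (2), such problems have $u_0(x^0)\le\Delta$.

**Theorem 2.1** [15, Theorem 5.4]. *Let $F\in\mathcal P(L,\tau,\Delta)$ and $\ell>L$. Set $x^{k+1}:=x^k-g^k/\ell$, where $g^k$ is the shortest vector in the convex hull of $\nabla f_1(x^k),\dots,\nabla f_m(x^k)$. Then, $u_0(x^k)\le(1-\tau/\ell)^k\Delta$.*

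## 3 Scalarization methods

The gradient of $\sigma\circ F$ is $JF(x)^\top\nabla\sigma(F(x))$. We therefore describe a scalarization by its *weight rule* $\Lambda\colon\mathbf R^m\to\mathbf R^m_+$, which is $\nabla\sigma$ or a selection of subgradients of $\sigma$.

**Definition 3.1.** An *$r$-stage scalarization method* performs the following steps for $j=1,\dots,r$.

1. It receives $F$ and $JF$ at all points visited so far, including $x^0$.
2. It chooses a weight rule $\Lambda_j$.
3. It visits any number of further points. At each such point $x$, it receives $F(x)$ and $JF(x)^\top\Lambda_j(F(x))$.

Every choice is an arbitrary deterministic function of the information received. The method visits at most $T$ points $x^1,x^2,\dots$ in total, and its *error* is $\min_k u_0(x^k)$.

This model contains gradient, accelerated, conjugate gradient, quasi-Newton, and bundle solvers, with any line search. The Jacobians in Step 1 are free, and the method need not recognize its best point. The model does not contain solvers that use the individual gradients at every iteration, since these have all the information of the descent method.

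The rules must be restricted, because a rule that oscillates rapidly among $e_1,\dots,e_m$ could return all gradients at almost the same point. We require that, on a fixed fraction of every cube, the relative weights within a group of objectives vary smoothly and do not depend on the other objectives.

**Definition 3.2.** Let $K\ge1$. A rule $\Lambda$ is *$K$-regular* if the following holds for every nonempty $I\subseteq[m]$ and every cube $B\subset\mathbf R^I$ of side $h$. There are a cube $B'\subseteq B$ of side $h/K$, an index $i^\ast\in I$, and a $C^2$ function $\rho$ on $B'$ such that
$$\sum_{i\in I}\Lambda_i(y)=\rho(y_I)\Lambda_{i^\ast}(y)\quad\text{whenever }y_I\in B', \tag{4}$$
and the partial derivatives of $\rho$ of order $k\in\{0,1,2\}$ are at most $K(K/h)^k$ in absolute value.

This property is preserved when $K$ increases.

**Proposition 3.1.** *Let $\lambda\in\Sigma_m$, $\alpha\in(0,\infty)^m$, $b\in\mathbf R^m$, and $q>1$. The rules of*

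1. *$\sigma(y)=\lambda^\top y$,*
2. *$\sigma(y)=\max_i\alpha_i(y_i-b_i)$,*
3. *$\sigma(y)=\log\sum_i\exp(\alpha_i(y_i-b_i))$*

*are $\max\{m,4\}$-regular. The rule of*

4. *$\sigma(y)=\sum_i\alpha_i\max\{y_i-b_i,0\}^q$*

*is $\max\{m,8q\}$-regular.*

*Proof.* Let $o$ be the center of $B$. Given $i^\ast$, the *corner cube* is the part of $B$ where $y_{i^\ast}\ge o_{i^\ast}+h/4$ and $y_i\le o_i-h/4$ for all $i\ne i^\ast$.

1: Let $i^\ast$ maximize $\lambda_i$ over $I$. Then (4) holds with a constant $\rho\in[1,m]$.

2: Let $i^\ast$ maximize $\alpha_i(o_i-b_i)$ over $I$. On the corner cube, no other index of $I$ is active, so we take $\rho=1$.

In the remaining cases, $\Lambda_i(y)$ equals a common factor times a nonnegative nondecreasing function $g_i(y_i)$. We let $i^\ast$ maximize $g_i(o_i)$ over $I$, and take $\rho:=\sum_{i\in I}g_i(y_i)/g_{i^\ast}(y_{i^\ast})$.

3: Each term with $i\ne i^\ast$ is a constant in $(0,1]$ times $e^{-\alpha_i(o_i-y_i)}e^{-\alpha_{i^\ast}(y_{i^\ast}-o_{i^\ast})}$. On the corner cube, the bounds follow from $a^ke^{-ah/4}\le(4/h)^k$ for $a>0$ and $k\le2$.

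4: If $g_{i^\ast}(o_{i^\ast})=0$, all weights in $I$ vanish for $y_I\le o$, and $\rho=1$ works there. Otherwise, take $y_{i^\ast}\in[o_{i^\ast}+3h/8,\,o_{i^\ast}+h/2]$. For $i\ne i^\ast$, take $y_i$ in whichever of $[o_i-h/2,\,o_i-3h/8]$ and $[o_i-h/8,\,o_i]$ has distance at least $h/8$ from $b_i$. Each term of $\rho$ then has derivatives of order $k$ bounded by $(8q/h)^k$. ∎

## 4 Problems satisfying the multiobjective PL inequality

The idea is visible in the pair
$$f_{1,2}(t,z)=\tfrac12\|t-a\|^2\pm(z+b^\top t),$$
whose Pareto set is $\{t=a\}$. The gradient of a weighted sum depends on $(a,b)$ only through $a-(\lambda_1-\lambda_2)b$, so it does not determine $a$ when $\lambda_1\ne\lambda_2$. Inequality (3) still holds, because a distortion of the $t$-derivative always comes with a proportional $z$-derivative. These objectives are unbounded below, so we first replace $z$ by a function whose lower bound takes many steps to reach.

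Fix odd, nondecreasing $C^\infty$ functions $\psi$ and $\vartheta$ on $\mathbf R$ such that:

- $\psi=0$ on $[0,1/2]$ and $\psi=1$ on $[1,\infty)$;
- $\vartheta(u)=u$ on $[0,1]$, $\vartheta=2$ on $[3,\infty)$, and $\vartheta$ is concave on $[0,\infty)$.

Given $T\ge1$, $\nu\ge1$, $G>0$, and $p\in\{1,2\}$, put
$$N:=1+T^p/\nu,\qquad R:=8NG^2. \tag{5}$$
The next lemma adapts the chains of [1, 2] so that they have no stationary point.

**Lemma 4.1.** *There are $\xi>0$ and a smooth surjective function $\varphi\colon\mathbf R^T\to\mathbf R$ with $\varphi(0)=0$, convex if $p=2$, such that the following hold.*

1. *We have $G\le\|\nabla\varphi\|\le C\sqrt{\nu R}$ and $\|\nabla^2\varphi\|\le C\nu$ everywhere.*
2. *On $O_k:=\{z\mid |z_l|<\xi\text{ for all }l\ge k\}$, the function $\varphi$ depends only on $z_1,\dots,z_k$.*
3. *On $O_T$, we have $\varphi\ge-3R/4$, and also $\varphi\le3R/4$ if $p=1$.*

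*Proof.* For $p=1$, let
$$\bar\varphi(z):=\vartheta(z_1)+\sum_{k<T}\bigl[4\psi(z_k)+\psi(z_k)^2\vartheta(z_{k+1})\bigr]+\int_0^{z_T}\psi(u)^2\,du.$$
With the convention $\psi(z_0):=1$, its $k$-th partial derivative is $\psi(z_{k-1})^2\vartheta'(z_k)$ plus a nonnegative term. That term is $\psi'(z_k)(4+2\psi(z_k)\vartheta(z_{k+1}))$ for $k<T$, and $\psi(z_T)^2$ for $k=T$. Hence, $\partial_k\bar\varphi\ge1$ for the first $k$ with $|z_k|<1$, or for $k=T$ if there is none. Moreover, $|\bar\varphi|\le6T$ when $|z_T|<1/2$. Letting $z_T\to\pm\infty$ shows surjectivity.

For $p=2$, let
$$\bar\varphi(z):=z_1+\sum_{k<T}\Psi(z_k-z_{k+1}),\qquad\Psi(u):=\int_0^u\psi(v/2)\,dv.$$
The function $\Psi$ is convex, vanishes on $[-1,1]$, and satisfies $\Psi(u)\ge|u|-2$. Thus, $\bar\varphi\ge z_T-2(T-1)$. The partial derivatives of $\bar\varphi$ sum to one, which gives surjectivity and $\|\nabla\bar\varphi\|\ge T^{-1/2}$.

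In both cases, the partial derivatives are bounded by $C$, and the Hessian is tridiagonal with entries bounded by $C$. Statement 2 holds for $\bar\varphi$ with threshold $1/2$. It remains to set $A:=GT^{(p-1)/2}$, $\varphi(z):=(A^2/\nu)\bar\varphi(\nu z/A)$, and $\xi:=A/(2\nu)$. ∎

Let $\zeta(u):=R\vartheta(u/R)$, except that $\zeta(u):=u$ when $p=2$ and $u\ge0$. Then $0\le\zeta'\le1$ and $|\zeta''|\le C/R$. Also, $\zeta$ is the identity on $[-R,R]$, and it is convex if $p=2$.

We call $Z(t,z):=\zeta(\varphi(z)+H(t,z))$ a *slow function* if $H$ is $C^2$ and
$$|H|\le G^2,\qquad\|\nabla H(t,z)\|\le\frac{\|\nabla\varphi(z)\|}{2\sqrt m},\qquad\|\nabla^2H\|\le\nu. \tag{6}$$

**Lemma 4.2.** *A slow function has the following properties.*

1. *We have $\|\nabla^2Z\|\le C\nu$ and $\sqrt m\,\|\nabla_tZ\|\le\|\nabla_zZ\|$.*
2. *If $z\in O_T$, then $Z=\varphi+H$.*
3. *For each $t$, the range of $Z(t,\cdot)$ is $[-2R,2R]$ if $p=1$, and $[-2R,\infty)$ if $p=2$.*

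*Proof.* The chain rule gives $\|\nabla^2Z\|\le C\|\nabla\varphi\|^2/R+C\nu\le C\nu$. It also gives $\|\nabla_tZ\|\le\zeta'\|\nabla\varphi\|/(2\sqrt m)$ and $\|\nabla_zZ\|\ge\zeta'\|\nabla\varphi\|/2$. Statement 2 follows from Lemma 4.1 and $G^2\le R/8$. Statement 3 holds because $\varphi$ is continuous and surjective, and $H$ is continuous and bounded. ∎

We now nest $r$ scales. Let $\eta\in(0,1/4]$ be a sufficiently small absolute constant. In the estimates that determine $\eta$, the constants $C$ do not depend on $\eta$. Take positive numbers with
$$d_0^2=\Delta,\qquad D_j\le d_{j-1}/2,\qquad d_j\le\eta D_j\quad(j=1,\dots,r), \tag{7}$$
and write $d:=(d_0,\dots,d_r)$. For $t=(t_0,\dots,t_r)$ and $j\ge1$, define
$$Q_j:=\sum_{l<j}(t_l-d_l)^2,\qquad\pi_j:=1-\psi(2Q_j/d_{j-1}^2),\qquad\chi_j:=1-\psi(2Q_j/D_j^2).$$
We call $\pi_1,\chi_1,\pi_2,\chi_2,\dots$ *gates*, with radii $d_0,D_1,d_1,D_2,\dots$. They have three properties.

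- A gate of radius $a$ has gradient at most $C/a$ and Hessian at most $C/a^2$.
- It equals $1$ near $t$ unless $\|t-d\|\ge a/2$.
- By (7), it equals $1$ near the support of every later gate. So at each point, at most one gate is not locally constant.

With $\chi_0:=1$, let
$$\beta_j:=2d_j^2\,\vartheta\Bigl(\frac{t_j}{2d_j}\Bigr),\qquad U:=\frac12\|t\|^2-\sum_{j=0}^r\chi_j\beta_j,\qquad E_j:=\chi_jD_j^2\,\vartheta\Bigl(\frac{t_j}{D_j}\Bigr)\quad(j\ge1).$$
Terms with locally constant gates contribute to different diagonal entries of the Hessian, and at most one other term is present. Hence, $\|\nabla^2U\|\le C$. For the same reason, every sum $E=\sum_{l\ge j}\gamma_lE_l$ with constants $|\gamma_l|\le1$ satisfies
$$|E|\le4D_j^2,\qquad\|\nabla E\|\le CD_j,\qquad\|\nabla^2E\|\le C. \tag{8}$$

**Proposition 4.1.** *Let $Z_1,\dots,Z_r$ be slow functions with $p=1$. Assume that they all coincide, or that $r\le m$ and each has its own block of $z$-variables. For $v_j,w_j\in\mathbf R^m$, set*
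$$V_j:=v_j+Z_jw_j,\qquad F:=U\mathbf 1+\sum_{j=1}^r\pi_jV_j. \tag{9}$$
*Suppose that*

- *$\|V_j\|_\infty\le\eta d_{j-1}^2$ everywhere,*
- *$\sum_j|(w_j)_i|\le2$ for all $i$,*
- *$\bar\lambda^\top\sum_jV_j$ is constant for some $\bar\lambda\in\Sigma_m$.*

*Then, $F\in\mathcal P(C\nu,1/32,\Delta)$ and $u_0(t,z)\ge\|t-d\|^2/4$. The weakly Pareto optimal points are exactly the minimizers of $f_{\bar\lambda}$.*

*Proof.* A function bounded by $M$ in absolute value, with an $L'$-Lipschitz gradient, has gradient norm at most $2\sqrt{L'M}$. So each component of $V_j$ has gradient at most $C\sqrt\nu\,d_{j-1}$. The product rule, Lemma 4.2, and the properties of the gates now give $\|\nabla^2f_i\|\le C\nu$.

Put $\delta:=\|t-d\|$ and $\bar U:=\frac12\|t\|^2+\frac12\|d\|^2-\sum_j\beta_j$. We have $\bar U(d)=0$. Moreover, $\partial_j\bar U=t_j-d_j\vartheta'(t_j/(2d_j))$ equals $t_j-d_j$ times a factor in $[2/3,2]$. Thus,
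$$\delta^2/3\le\bar U\le\delta^2,\qquad\|\nabla\bar U\|\ge2\delta/3.$$

Write $F=-\frac12\|d\|^2\mathbf 1+\sum_jV_j+\Gamma$, where
$$\Gamma:=\bar U\mathbf 1+\sum_{j\ge1}(1-\chi_j)\beta_j\mathbf 1-\sum_{j\ge1}(1-\pi_j)V_j.$$
Only gates of radius at most $2\delta$ contribute to these sums. A gate of radius $a$ contributes at most $C\eta a^2$, and the radii decrease geometrically. The sums are therefore at most $C\eta\delta^2$ in each component. For small $\eta$, we get
$$\delta^2/4\le\Gamma_i\le2\delta^2\quad\text{for all }i. \tag{10}$$

Since $f_{\bar\lambda}-\bar\lambda^\top\Gamma$ is constant, the minimizers of $f_{\bar\lambda}$ are the points with $\delta=0$, and (2) gives $u_0\le2\delta^2$. Conversely, Lemma 4.2 provides $z'$ with $Z_j(d,z')=Z_j(t,z)$ for all $j$. Then $F(t,z)-F(d,z')=\Gamma(t,z)$, so $u_0\ge\delta^2/4$. This also proves the last assertion. In addition, $F(0)=0$, and (10) gives $f_i\ge-(\frac12+\eta)\|d\|^2\ge-\Delta$.

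It remains to prove (3). For $\lambda\in\Sigma_m$, we have $\nabla f_\lambda=\omega+g$, where
$$\omega:=\nabla\bar U+\sum_j\nabla\bigl((1-\chi_j)\beta_j\bigr)+\sum_j(\lambda^\top V_j)\nabla\pi_j,\qquad g:=\sum_j\pi_j(\lambda^\top w_j)\nabla Z_j.$$
The vector $\omega$ has only $t$-components. In its two sums, a gate of radius $a\le2\delta$ contributes at most $C\eta a$, and the other gates contribute nothing. Hence, $\|\omega\|\ge\delta/2$ for small $\eta$.

Lemma 4.2 gives $\|g_t\|\le\|g_z\|$, where we use the Cauchy–Schwarz inequality and $r\le m$ in the case of separate blocks. Therefore,
$$\|\nabla f_\lambda\|^2\ge\|\omega+g_t\|^2+\|g_t\|^2\ge\tfrac12\|\omega\|^2\ge\delta^2/8\ge u_0/16.\qquad∎$$

## 5 Convergence rates of scalarization methods

For the lower bounds, it is enough to construct problems in $\mathcal P(C_1\nu,1/32,\Delta)$, where $C_1\ge1$ is absolute. Indeed, let $\kappa_0:=32C_1$, suppose that $\kappa\ge\kappa_0$, and put $\nu:=\kappa/\kappa_0$. Then $x\mapsto F(\sqrt{32\tau}\,x)$ lies in $\mathcal P(L,\tau,\Delta)$. This change of variables affects neither the weight rules nor the errors. Note also that $N\le\kappa_0(1+T^p/\kappa)$.

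Let $S_j:=\{(t,z)\mid t_j=\dots=t_r=0\}$. For $l>j$, we have $Q_l\ge d_j^2$ on $S_j$, so
$$\pi_l,\ \chi_l,\text{ and }E_l\text{ vanish near }S_j\quad\text{for all }l>j. \tag{11}$$
The following lemma confines stage $j$ to $S_j$.

**Lemma 5.1.** *Fix an $r$-stage method in dimension $n\ge(r+1)(T+1)$. Consider maps (9) that depend on each $z$-block only through its function $\varphi$. Suppose that, once $\Lambda_j$ is known, further parameters of (9) can be fixed so that the following hold.*

1. *Near $S_j$, the map $F-\frac12\sum_{l>j}t_l^2\,\mathbf 1$ depends neither on $t_{j+1},\dots,t_r$ nor on the parameters fixed later.*
2. *We have $\Lambda_j(F)^\top\partial_{t_j}F=0$ at every point of $S_j$ whose $z$-blocks lie in their sets $O_T$.*

*Then, the coordinates $(t,z)$ can be realized as inner products with orthonormal vectors of $\mathbf R^n$ in such a way that all visited points have $t_r=0$.*

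*Proof.* We choose the vectors during the run, starting with that of $t_0$. When the method names $x^k$, we choose the vector of the $k$-th coordinate of every block. When stage $j$ ends, we choose the vector of $t_j$. Any remaining vectors are chosen at the end.

Each vector is taken orthogonal to all earlier vectors and to all points named so far. This is possible because there are at most $r+1+rT$ vectors and $T$ nonzero points.

Suppose that $x^k$ belongs to stage $j$. Whatever the later choices are, it lies in $S_j$, and its block coordinates with index at least $k$ vanish. By condition 1, $F(x^k)$ and the partial derivatives of $F$ at $x^k$ are already determined. Those with respect to $t_l$ for $l>j$ vanish. By Lemma 4.1, so do those with respect to block coordinates of index greater than $k$.

Thus, $JF(x^k)$ involves only one vector that is not yet chosen, namely that of $t_j$. By condition 2, the answer in Step 3 does not involve this vector. It is chosen before the next Step 1, where the Jacobians are revealed. At $x^0$, the Jacobian involves only the vector of $t_0$, by (11). Hence, all answers agree with the final problem. ∎

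Such a realization preserves the Lipschitz constants and the values of $s$ and $u_0$. Under the hypotheses of Proposition 4.1, the error is therefore at least $d_r^2/4$.

### 5.1 The case of regular scalarizations

For a scalar PL function, the gradient method converges linearly [8]. Our main theorem shows that, under (3), each scalarization gains only one power of $T$.

**Theorem 5.1.** *Let $1\le r<m$, $\kappa\ge\kappa_0$, and $n\ge(r+1)(T+1)$. For every $r$-stage method with $K$-regular rules, there is $F\in\mathcal P(L,\tau,\Delta)$ such that*
$$\min_k u_0(x^k)\ge\Delta\left(\frac{c}{m^2K^3(1+T/\kappa)}\right)^{r}.$$

*Proof.* Take $p=1$, and define recursively
$$h_j:=\eta d_{j-1}^2,\quad R_j:=\frac{h_j}{8mK},\quad G_j^2:=\frac{R_j}{8N},\quad D_j:=\frac{G_j}{\sqrt m},\quad d_j:=\frac{\eta D_j}{K}.$$
These numbers satisfy (5) and (7), and
$$d_j^2=\frac{\eta^3}{64Nm^2K^3}\,d_{j-1}^2. \tag{12}$$
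Level $j$ has its own block $z^j\in\mathbf R^T$, with functions $\varphi_j$ and $\zeta_j$ associated with $G_j$.

*Choice of parameters.* At the start of stage $j$, distinct indices $i_1,\dots,i_{j-1}$ and vectors $v_1,\dots,v_{j-1}$ are already fixed. Put
$$I:=[m]\setminus\{i_1,\dots,i_{j-1}\},\qquad o:=\Bigl(\sum_{l=1}^{j-1}v_l-\frac12\sum_{l=0}^{j-1}d_l^2\,\mathbf 1\Bigr)_I.$$
Apply Definition 3.2 to $\Lambda_j$ and the cube of center $o$ and side $h_j$. This gives an index $i_j\in I$, a function $\rho_j$, and a cube $B'$ of side $8mR_j$, whose center we call $\bar y$.

Let $v_j$ equal $\bar y-o$ on $I$ and zero elsewhere, and let $w_j:=e_{i_j}$. Define
$$P_j:=\bar y+\bigl(\tfrac12Q_j\mathbf 1+\zeta_j(\varphi_j(z^j))\,e_{i_j}\bigr)_I,$$
$$H_j:=\frac\eta K\Bigl(\rho_j(P_j)E_j+\sum_{l>j}E_l\Bigr),\qquad Z_j:=\zeta_j(\varphi_j+H_j).$$
The open set $\{Q_j<D_j^2\}$ contains the support of $E_j$. On this set, $\|P_j-\bar y\|_\infty<3R_j$, so $P_j$ lies in the interior of $B'$. Thus, $\rho_j(P_j)E_j$, extended by zero, is a $C^2$ function.

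*Membership in the class.* On the same set, each component of $P_j$ has gradient at most $2\|\nabla\varphi_j\|$ and Hessian at most $C\nu$. The derivatives of $\rho_j/K$ of order $k$ are at most $(8mR_j)^{-k}$. Therefore, $\hat\rho:=\rho_j(P_j)/K$ satisfies
$$|\hat\rho|\le1,\qquad\|\nabla\hat\rho\|\le\|\nabla\varphi_j\|/R_j,\qquad\|\nabla^2\hat\rho\|\le C\nu/R_j.$$
We combine this with (8), $D_j\le\|\nabla\varphi_j\|/\sqrt m$, and $D_j^2\le R_j/(8m)$, and obtain
$$|H_j|\le C\eta D_j^2,\qquad\|\nabla H_j\|\le C\eta\|\nabla\varphi_j\|/\sqrt m,\qquad\|\nabla^2H_j\|\le C\eta\nu.$$
So (6) holds for small $\eta$.

Moreover, $\|V_j\|_\infty\le h_j/2+2R_j\le\eta d_{j-1}^2$. Since $r<m$, some index $i$ is never chosen, and we can take $\bar\lambda=e_i$. Hence, Proposition 4.1 applies.

*Cancellation.* Condition 1 of Lemma 5.1 follows from (11). To verify condition 2, take a point of $S_j$ whose blocks lie in their sets $O_T$. There, by Lemma 4.2,
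$$\partial_{t_j}U=-\chi_jd_j,\qquad\partial_{t_j}Z_l=\chi_jd_j\ \ (l<j),\qquad\partial_{t_j}Z_j=\rho_j(P_j)\chi_jd_j.$$
If $\chi_j=0$, there is nothing to prove. Otherwise, all earlier gates equal $1$, and
$$\partial_{t_j}F=\chi_jd_j\bigl(\rho_j(P_j)e_{i_j}-\mathbf 1_I\bigr).$$

In this case, $|t_l-d_l|\le d_l$ for $l<j$, so $U=\frac12Q_j-\frac12\sum_{l<j}d_l^2$. Also, $H_j=0$ on $S_j$. It follows that $F_I=P_j\in B'$, and (4) gives $\Lambda_j(F)^\top\partial_{t_j}F=0$.

The error is thus at least $d_r^2/4$, and (12) completes the proof. ∎

For one fixed scalarization, almost no assumption is needed.

**Corollary 5.1.** *Let $m=2$, $\kappa\ge\kappa_0$, and $n\ge2(T+1)$. Let $\Lambda$ be any rule that is $C^2$ on a dense open set, such as a semialgebraic rule. Then, every one-stage method with this rule has worst-case error at least $c'/(1+T/\kappa)$, where $c'>0$ depends only on $\Lambda$ and $\Delta$.*

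*Proof.* For $r=1$, the previous proof uses Definition 3.2 only for $I=[m]$ and the cube of center $-\frac\Delta2\mathbf 1$ and side $\eta\Delta$. This cube contains a smaller one near which $\Lambda$ is $C^2$, and on which either $\Lambda\equiv0$ or some $\Lambda_{i^\ast}$ is positive. Take $\rho=1$ or $\rho=(\Lambda_1+\Lambda_2)/\Lambda_{i^\ast}$, respectively. The required bounds hold for large $K$. ∎

We now show that Theorem 5.1 is tight in $T$, $\kappa$, and $\Delta$. The method recenters a Chebyshev function, as in the method of centers [7], and uses steps of Goldstein type [5]. It does not need the free Jacobians.

**Theorem 5.2.** *For all $m$ and $r$, there is an $r$-stage method with Chebyshev scalarizations whose error on $\mathcal P(L,\tau,\Delta)$ is at most $\Delta(17mr\kappa/T)^r$.*

*Proof.* Let $A:=T/(17mr\kappa)$. We may assume $A\ge1$, since otherwise $x^0$ suffices. It is enough to show that one stage with at most $17m\kappa A$ points turns a point $\bar x$ with $u_0(\bar x)\le u$ into a point with $u_0\le u/A$.

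We use $\Phi(x):=\max_i\{f_i(x)-f_i(\bar x)\}$, with the rule that selects the smallest active index. Note that $\Phi(\bar x)=0$ and $\Phi\ge-u$. Set $\gamma^2:=\tau u/(2A)$ and $h:=\gamma/(4L)$.

We keep a center $x$ and gradients $g_i$ of $f_i$ for $i$ in a set $S$, each evaluated within distance $h$ of $x$. Initially, we visit $x=\bar x$, and $S$ consists of the index returned there.

Let $g$ be the shortest vector in the convex hull of the stored gradients. If $\|g\|\le\gamma$, then $s(x)\le\gamma+Lh\le2\gamma$. By (3), $u_0(x)\le u/A$, and the stage ends.

Otherwise, we visit $x':=x-hg/\|g\|$. Since $g_i^\top g\ge\|g\|^2$,
$$f_i(x')-f_i(x)\le-h\gamma+\tfrac32Lh^2\le-\frac{h\gamma}2=-\frac{u}{16\kappa A}\quad\text{for all }i\in S.$$
If the index returned at $x'$ is not in $S$, we store it with its gradient. If it is in $S$, then $\Phi(x')\le\Phi(x)-u/(16\kappa A)$. In that case, we move the center to $x'$ and keep only the new gradient.

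There are at most $16\kappa A$ moves, and at most $m-1$ indices are added at each center. So the stage visits at most $m(16\kappa A+1)\le17m\kappa A$ points. ∎

**Remark 5.1.** For rules 1–3 of Proposition 3.1, guaranteeing accuracy $\varepsilon$ with $T$ points requires
$$r\ge\min\left\{m,\ \frac{\log(\Delta/\varepsilon)}{\log(Cm^5(1+T/\kappa))}\right\}.$$
Conversely, with $r=\lceil\log(\Delta/\varepsilon)\rceil$, Theorem 5.2 recovers the cost $O(m\kappa\log(\Delta/\varepsilon))$ of descent. Thus, when $\kappa$ is fixed and $m$ is of order $\log(\Delta/\varepsilon)$, a scalarization method can match descent only by changing its scalarization almost as often as the descent method iterates.

### 5.2 The case of two objectives and weighted sums

Theorem 5.1 needs more objectives than stages. Its hard problems also have weakly Pareto optimal points that are not Pareto optimal. For weighted sums, an exponential separation holds without either feature.

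**Theorem 5.3.** *Let $m=2$, $r\ge1$, $\kappa\ge\kappa_0$, and $n\ge(r+1)(T+1)$. For every $r$-stage method with weighted sums, there is $F\in\mathcal P(L,\tau,\Delta)$ such that*
$$\min_k u_0(x^k)\ge\Delta\left(\frac c{1+T/\kappa}\right)^{3^{r-1}}.$$
*Moreover, every weakly Pareto optimal point of $F$ is Pareto optimal.*

*Proof.* We use a single slow function $Z=\zeta(\varphi+H)$ with $p=1$ and $R:=\eta\Delta/4$, where $G$ is given by (5). Set
$$D_1:=G,\qquad D_j:=\frac{d_{j-1}}2\ \ (j\ge2),\qquad\alpha_j:=\frac{d_{j-1}^2}{4\Delta},\qquad d_j:=\eta\alpha_jD_j.$$
Then (7) holds, and $\sum_j\alpha_j\le1/2$. In (9), take $v_j:=0$ and
$$w_1:=(1,-1)^\top+\mu_1\mathbf 1,\qquad w_j:=\mu_j\mathbf 1\ \ (j\ge2),\qquad\mu_j\in\{-\alpha_j,\alpha_j\}.$$

When the method chooses $\lambda^j\in\Sigma_2$, we select the sign of $\mu_j$ so that $\omega_j:=(\lambda^j)^\top(w_1+\dots+w_j)$ satisfies $|\omega_j|\ge\alpha_j$. This fixes the $j$-th term of
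$$H:=\sum_{j=1}^r\frac{d_j}{\omega_jD_j}E_j.$$
The coefficients are at most $\eta$ in absolute value, so (8) implies (6).

Since $|Z|\le2R$, we have $\|V_j\|_\infty\le\eta d_{j-1}^2$. With $\mu:=\sum_j\mu_j$, the vector $\bar\lambda:=\frac12(1-\mu,\,1+\mu)^\top$ is orthogonal to $\sum_jw_j$. So Proposition 4.1 applies. Both entries of $\bar\lambda$ are at least $1/4$, and hence the minimizers of $f_{\bar\lambda}$ are Pareto optimal.

Condition 1 of Lemma 5.1 follows from (11). At the points in condition 2, we have $\partial_{t_j}F=0$ if $\chi_j=0$. Otherwise, $\pi_1=\dots=\pi_j=1$, and
$$(\lambda^j)^\top\partial_{t_j}F=-\chi_jd_j+\omega_j\cdot\frac{d_j}{\omega_jD_j}\,\chi_jD_j=0.$$

Finally, the numbers $\varepsilon_j:=\eta d_j^2/(8\Delta)$ satisfy $\varepsilon_1=\eta^4/(4096N)$ and $\varepsilon_j=\varepsilon_{j-1}^3$ for $j\ge2$. The error is at least $d_r^2/4\ge\Delta\varepsilon_r$. ∎

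### 5.3 The convex case and randomized solvers

Fix $\lambda\in\Sigma_2$. The gradient method with step $1/L$ finds, among $T$ points, one with $\|\nabla f_\lambda\|^2\le2L\Delta/T$. For an $L$-smooth convex function with initial gap at most $\Delta$, the method of Kim and Fessler [9] reaches squared gradient norm at most $4L\Delta/T^2$ in $T-1$ steps. By (3), the resulting errors are at most $\kappa\Delta/T$ and $2\kappa\Delta/T^2$, respectively. We show that both rates are optimal, even with randomization.

In this subsection, a *solver for $\lambda$* is a randomized procedure that visits $T$ points and receives $F$ and $\nabla f_\lambda$ at each. No Jacobian is revealed. Its points lie in a ball around $0$ of radius $M$, where $M$ is arbitrary but independent of $n$.

**Theorem 5.4.** *Let $m=2$, $\kappa\ge\kappa_0$, $\theta\in[0,1]$, and $\gamma\in(0,1)$. For all sufficiently large even $n$, there is a distribution on $\mathcal P(L,\tau,\Delta)$ with the following property. For every $\lambda\in\Sigma_2$ and every solver for $\lambda$, with probability at least $1-\gamma$,*
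$$\min_k u_0(x^k)\ge\frac{c\,(\lambda_1-\theta)^2\,\Delta}{1+T^p/\kappa}, \tag{13}$$
*where $p=1$. If $\theta\in\{0,1\}$, there is also a distribution on convex problems for which (13) holds with $p=2$.*

*Proof.* In the convex case, we may assume $\theta=0$, by exchanging the objectives. Let $R:=\Delta/3$, with $G$ given by (5). Write $x=(t,\tilde z)\in\mathbf R^{n'}\times\mathbf R^{n'}$, where $n':=n/2$.

Choose independently a uniformly random matrix $W\in\mathbf R^{n'\times T}$ with orthonormal columns, and two centered Gaussian vectors $a$ and $b$ with covariance $(\eta^2G^2/n')$ times the identity. Put $z:=W^\top\tilde z$ and
$$\Pi(t):=G\,\vartheta(\|t\|/G)\frac t{\|t\|},\qquad\tilde U(t):=\tfrac12\|t\|^2-a^\top\Pi(t),\qquad H(t):=b^\top\Pi(t),$$
with $\Pi(0):=0$. The map $\Pi$ is the identity for $\|t\|\le G$, and its derivatives of order $k\le2$ are bounded by $CG^{1-k}$. Define
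$$F:=\tilde U\mathbf 1+Z\,(1-\theta,-\theta)^\top,\qquad Z:=\zeta(\varphi(z)+H(t)).$$

*Membership in the class.* With probability tending to one as $n\to\infty$, we have $\|a\|,\|b\|\le2\eta G$. On this event, (6) holds, the eigenvalues of $\nabla^2\tilde U$ lie in $[1/2,3/2]$, and $\tilde U$ is minimized at $a$. Hence, $\|\nabla^2f_i\|\le C\nu$, $F(0)=0$, and $f_i\ge-3R=-\Delta$.

Applying (2) with the weights $(\theta,1-\theta)$ gives $u_0\le\tilde U(t)-\tilde U(a)$. The reverse inequality follows by moving $t$ to $a$ and adjusting $z$ to keep $Z$ fixed, which Lemma 4.2 allows. So, by strong convexity,
$$\tfrac14\|t-a\|^2\le u_0(x)\le\|\nabla\tilde U(t)\|^2.$$
As in the proof of Proposition 4.1, the bound $\|\nabla_tZ\|\le\|\nabla_zZ\|$ gives $s(x)^2\ge\frac12\|\nabla\tilde U(t)\|^2$. Thus, $F\in\mathcal P(C\nu,1/32,\Delta)$.

If $p=2$ and $\theta=0$, then $f_2=\tilde U$ is convex. Also, since $\zeta''\ge0$, $\varphi$ is convex, and $\|\nabla^2H\|\le C\eta$, we have $\nabla^2f_1\succeq\nabla^2\tilde U+\zeta'\nabla^2H\succeq0$.

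*The chain is not exhausted.* Consider a simulated run in which the $k$-th answer is computed with $\varphi(z_1,\dots,z_k,0,\dots,0)+H$ in place of $Z$. In this run, $x^k$ depends on $W$ only through its first $k-1$ columns. Given those columns, each later column is uniform on the unit sphere of their orthogonal complement. Hence, at $x^k$,
$$\mathbf E[z_l^2]\le M^2/(n'-T)\quad\text{for all }l\ge k.$$
By Markov's inequality, with probability tending to one, $x^k$ has $z\in O_k$ for every $k$. By Lemmas 4.1 and 4.2, the simulated run then coincides with the true run.

*The Pareto set remains hidden.* Let $\omega:=\lambda_1-\theta$. The Gaussian vectors $g:=a-\omega b$ and $g':=\omega a+b$ are independent, and
$$a=\frac{g+\omega g'}{1+\omega^2}.$$
Condition on $g$, $W$, and the randomness of the solver. In the simulated run, $\nabla f_\lambda$ does not involve $g'$. The value of $F$ involves $g'$ only through one linear measurement, $\Pi(t)^\top g'$.

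Given the first $k-1$ answers, the $t$-part $t^k$ of $x^k$ is determined. The projection of $g'$ orthogonal to the previous measurement directions is still centered Gaussian, in dimension at least $n'-T$. A noncentral chi-squared variable stochastically dominates a central one. So $\|t^k-a\|^2$ stochastically dominates
$$\frac{\omega^2\eta^2G^2}{(1+\omega^2)n'}\,X,$$
where $X$ is chi-squared with $n'-T$ degrees of freedom. With probability tending to one, we get $u_0(x^k)\ge\omega^2\eta^2G^2/16$ for all $k$. Since $G^2=\Delta/(24N)$, this is (13).

All probability estimates are uniform in $\lambda$ and in the solver. Conditioning on $\|a\|,\|b\|\le2\eta G$ gives the required distribution. ∎

**Remark 5.2.** For every $\lambda$, one of $\theta\in\{0,1\}$ has $|\lambda_1-\theta|\ge1/2$, which proves the optimality claimed above. Since the distribution does not depend on $\lambda$, the theorem also covers grid search. For any $J$ prescribed weight vectors, there is $\theta$ at distance at least $1/(2J)$ from all their first entries. Then, with high probability, the best of $J$ independent runs has error at least $c\Delta/(J^2(1+T/\kappa))$.

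**Remark 5.3.** In each of our hard problems, some weighted sum satisfies the scalar PL inequality. The lower bounds therefore hold even if the method knows that a good weight vector exists. The descent method converges linearly without knowing that vector.

## 6 Conclusion

We showed that the linear rate of multiobjective descent under the PL inequality cannot be obtained by applying a first-order solver to a scalarized problem. With $r<m$ regular scalarizations, chosen adaptively, the optimal deterministic rate is $\Theta((\kappa/T)^r)$. An exponential gap remains for two objectives and any fixed number of weighted sums. For one fixed weighted sum, it remains under convexity and randomization.

We do not know whether the exponent in Theorem 5.3 is optimal for $r\ge2$. Our lower bounds also do not cover nonlinear scalarizations with $r\ge m$, or randomized methods with several stages.
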